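\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Convergence radius of the Gauss-Newton method for injective-overdetermined systems in Banach spaces under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For injective-overdetermined systems with zero residual in Hilbert spaces, the Gauss-Newton method has, under a majorant condition, the same optimal radius $\rho$ as the Newton method has in Banach spaces. We study how far this extends when the linearized residual is minimized in the norm of a real Banach space $\Y$, the space of unknowns being an arbitrary reflexive space. If $\dim\Y\geq3$ and $\rho$ lies in the domain of the majorant function $f$, the radius $\rho$ remains valid if and only if $\Y$ is a Hilbert space. For every $\Y$, the method converges on a ball determined by $f$ and the metric projection bound of $\Y$. If $f'$ is locally absolutely continuous and $tf''(t)$ is nondecreasing, we construct periodic orbits showing that this ball is optimal for every infinite-dimensional $L^q$ space, $1\leq q\leq\infty$. Under a radial Lipschitz condition, the classical radius $2/(3K)$ becomes exactly $2/((2+C_q)K)$ in these spaces, where $C_q$ is Franchetti's constant.
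\end{abstract}

\noindent{\bf Keywords:} Gauss-Newton method; Majorant condition; Optimal convergence radius; Metric projection; Birkhoff orthogonality.

\section{Introduction}\label{sec:int}
Let $\X$ and $\Y$ be nonzero real Banach spaces, and let $F$ be a $C^1$ map from an open set $\Omega\subseteq\X$ into $\Y$. We are interested in solutions $x_*$ of
$$
F(x)=0
$$
at which $F'(x_*)$ is injective and has closed image, that is, in {\it injective-overdetermined systems} with zero residual. The linearized system is usually inconsistent, so the Gauss-Newton method minimizes its residual:
\begin{equation}\label{eq:GN}
x_{k+1}\in\argmin_{z\in\X}\ \|F(x_k)+F'(x_k)(z-x_k)\|,\qquad k=0,1,\ldots .
\end{equation}
In Hilbert spaces this is $x_{k+1}=x_k-F'(x_k)^\dagger F(x_k)$, with the Moore-Penrose inverse. If $F'(x_k)$ is invertible, it is the Newton step, whatever the norms are. In general the iterates depend on the norm of $\Y$. The versions for the maximum norm and the $\ell_1$ norm are the algorithms of Osborne and Watson \cite{OW69,OW71} with unit steps.

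Under a Lipschitz condition with normalized constant $K$, the Newton method has the optimal radius $2/(3K)$, see \cite{TW79}. Wang \cite{W00} and Ferreira \cite{F11} found the optimal radius $\rho$ under generalized Lipschitz and majorant conditions, in arbitrary Banach spaces. Gon\c calves \cite{G12}, removing a convexity assumption from \cite{FGO11}, proved that overdetermined systems have the very same radius $\rho$, provided that $\X$ and $\Y$ are Hilbert spaces. The later work on inexact steps \cite{G13} and on refined majorant conditions \cite{AAM14} stays in that setting. The recent lower bounds in \cite{YG26} concern the number of linearizations rather than the radius. For other norms, local quadratic convergence of \eqref{eq:GN} for smooth problems is classical and follows from strong uniqueness \cite{C78,JO80}. We know of no optimal radius for overdetermined systems in a non-Hilbertian norm.

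Since $\rho$ cannot be increased, the natural way to improve the theorem of \cite{G12} is to free it from Hilbert spaces, so that it contains the theorem of \cite{F11} in full. Our aim is to find out how far this can be done. The answer involves the metric projection bound $\mu(\Y)\in[1,2]$, and it has three parts.
\begin{itemize}
\item For reflexive $\X$ and any $\Y$, the analysis of \cite{G12} goes through once the scalar iteration is multiplied by $\mu=\mu(\Y)$. This gives a radius $\rho_\mu\leq\rho$, and shows that the inner product of $\X$ is not needed.
\item The inner product of $\Y$ is needed. In {\it every} non-Hilbert space $\Y$ of dimension at least three, and for {\it every} majorant function whose domain contains $\rho$, the method can cycle strictly inside the ball of radius $\rho$.
\item If the majorant function satisfies the monotonicity condition {\bf h4} below, which covers the H\"older-like and convex cases of \cite{G12}, then $\rho_\mu$ is the optimal radius for every infinite-dimensional $L^q$ space and for every $\Y$ with $\mu(\Y)=2$. Here the worst case is taken over $\X$ and $F$.
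\end{itemize}
The first part is a routine adaptation; our contribution lies in the other two. The optimality proofs in \cite{F11,FGO11,G12} use an odd function of one variable with a cycle of period two. We borrow this device for the second part and for $\mu=2$. For $1<q<\infty$, $q\neq2$, we construct instead a map from $\ell_q^n$ to $\ell_q^{3n}$ on which the method shifts the coordinates of the iterate cyclically.

Section~\ref{sec:not} collects what we need about best approximations. The main theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:prel} contains the basic estimates and the construction of the cycles, and Section~\ref{sec:proof} completes the proofs. H\"older-like and Lipschitz conditions are treated in Section~\ref{sec:special}, and Section~\ref{sec:final} records what is left open.

\subsection{Notation and auxiliary results}\label{sec:not}
All spaces are real. We write $B(a,\delta)$ for the open ball with center $a$ and radius $\delta$, and $\ell_q^n$ for $\R^n$ with the $q$-norm. For $1<q<\infty$ we put $J(s):=|s|^{q-1}\sign(s)$, so that $J(ss')=J(s)J(s')$.

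A vector $v$ in a closed subspace $M\subseteq\Y$ is a {\it best approximation} to $y$ from $M$ if $\|y-v\|=\operatorname{dist}(y,M)$. The {\it metric projection bound} $\mu(\Y)$, studied in \cite{M99,S81}, is the least constant such that
\begin{equation}\label{eq:mu}
\|v\|\leq\mu(\Y)\|y\|
\end{equation}
for all such $M$, $y$ and $v$. From $\|y-v\|\leq\|y\|$ we get $1\leq\mu(\Y)\leq2$. Geometric constants of this kind have been used to sharpen error estimates for linear problems in \cite{MZ20,St15}.

One calls $y$ {\it Birkhoff orthogonal} to $v$, and writes $y\perp v$, if $\|y+sv\|\geq\|y\|$ for all $s\in\R$. Thus $v$ is a best approximation to $v+y$ from $\R v$ exactly when $y\perp v$. As this relation is homogeneous, $\mu(\Y)=1$ means that $y\perp v$ implies $v\perp y$. A normed space of dimension at least three has this symmetry if and only if its norm comes from an inner product (Birkhoff, Day and James; see \cite{J47}). In our notation, that theorem reads as follows.

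\begin{lemma}\label{lem:james}
If $\dim\Y\geq3$, then $\mu(\Y)=1$ if and only if $\Y$ is a Hilbert space.
\end{lemma}

The next lemma will make our cycles independent of how ties are broken in \eqref{eq:GN}.

\begin{lemma}\label{lem:unique}
If $1\leq m<\mu(\Y)$, there are $h,v\in\Y$ with $\|h\|=1$ and $\|v\|>m$ such that $v$ is the only best approximation to $h$ from $\R v$.
\end{lemma}
\begin{proof}
Take a unit vector $h$ that has a best approximation $v_0$, from some subspace, with $\|v_0\|>m$. Then $d:=\|h-v_0\|=\operatorname{dist}(h,\R v_0)$ is positive, so $h$ and $v_0$ span a plane. For $\varepsilon>0$ let $v_\varepsilon:=(v_0+\varepsilon h)/(1+\varepsilon)$. If $s<1$, then
$$
\|h-sv_\varepsilon\|\geq\Big(1-\frac{s\varepsilon}{1+\varepsilon}\Big)d>\frac{d}{1+\varepsilon}=\|h-v_\varepsilon\|.
$$
Hence every best approximation to $h$ from $\R v_\varepsilon$ has norm at least $\|v_\varepsilon\|$, which exceeds $m$ for small $\varepsilon$. If there are two of them, the unit circle of the plane contains a segment parallel to $v_\varepsilon$. The lines $\R v_\varepsilon$ are distinct, and a convex curve has segments in at most countably many directions. So uniqueness holds for some arbitrarily small $\varepsilon$.
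\end{proof}

Franchetti's constant is defined by $C_1=C_\infty:=2$ and, for $1<q<\infty$, by
$$
C_q:=\max_{0\leq\alpha\leq1}\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big)^{1/q}\big(\alpha^{1/(q-1)}+(1-\alpha)^{1/(q-1)}\big)^{1-1/q}.
$$
It takes the same value at conjugate exponents. Moreover $C_2=1$, and $C_q>1$ for $q\neq2$ by the equality case of H\"older's inequality. The following result is due to Franchetti \cite{Fr90} and M\'ori \cite{Mo09}; see also \cite[Section~1]{SS20}.

\begin{lemma}\label{lem:fm}
Let $1<q<\infty$. On any probability space, $\|\xi-\E\xi\|_q\leq C_q\|\xi\|_q$ for all $\xi\in L^q$. Equality holds for some nonconstant $\xi$ on some probability space with two atoms.
\end{lemma}

The next statement is essentially a reformulation of Lemma~\ref{lem:fm}, and we claim no novelty for it.

\begin{lemma}\label{lem:muq}
If $\Y$ is an $L^q$ space of dimension at least two, $1\leq q\leq\infty$, then $\mu(\Y)=C_q$.
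\end{lemma}
\begin{proof}
Let $1<q<\infty$, let $v$ be a best approximation to $y$, and assume that $g:=y-v\neq0$. Minimality gives $\int J(g)v=0$. On $\{g\neq0\}$, with the probability density $|g|^q/\|g\|^q$, the variable $\xi=y/g$ therefore satisfies $\xi-\E\xi=v/g$. By Lemma~\ref{lem:fm}, $\int_{g\neq0}|v|^q\leq C_q^q\int_{g\neq0}|y|^q$. Since $v=y$ elsewhere, $\mu(\Y)\leq C_q$. Conversely, $\xi-\E\xi$ is a best approximation to $\xi$ from the functions of mean zero, and an $L^q$ space on two atoms embeds isometrically in $\Y$. So $\mu(\Y)\geq C_q$.

For $q\in\{1,\infty\}$, the space $\Y$ contains an isometric copy of $\ell_\infty^2$, because $\ell_1^2$ and $\ell_\infty^2$ are isometric. In $\ell_\infty^2$, the best approximation to $(1,1)$ from $\R(1,\varepsilon)$ is $2(1,\varepsilon)/(1+\varepsilon)$ for $0<\varepsilon<1$. Its norm tends to $2$ as $\varepsilon\to0$.
\end{proof}

\section{Local analysis for the Gauss-Newton method in Banach spaces}\label{sec:main}
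We first state the convergence theorem and then the two theorems that limit it. Throughout, $0<R\leq\infty$ and $f:[0,R)\to\R$ is a $C^1$ function subject to the hypotheses of \cite{G12}:
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$, $f'(0)=-1$;
\item[{\bf h2)}] $f'$ increases strictly.
\end{itemize}
Put $\nu:=\sup\{t\in[0,R):f'(t)<0\}$ and $n_f(t):=t-f(t)/f'(t)$ for $0\leq t<\nu$. For $m\geq1$ let
$$
\rho_m:=\sup\{\delta\in(0,\nu):\ m|n_f(t)|<t\ \mbox{ for all }t\in(0,\delta)\}.
$$
The radius of \cite{F11,G12} is $\rho:=\rho_1$.

\begin{theorem}\label{th:conv}
Let $\X$ be a reflexive Banach space, $\Y$ a Banach space, $\Omega\subseteq\X$ open and $F:\Omega\to\Y$ of class $C^1$. Assume that $F(x_*)=0$ and that $F'(x_*)$ is injective with closed image. Put
$$
\beta:=\sup\{\|z\|:\|F'(x_*)z\|\leq1\},\qquad\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\},\qquad\mu:=\mu(\Y),
$$
and assume that, for $x\in B(x_*,\kappa)$ and $0\leq\tau\leq1$,
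\begin{equation}\label{eq:maj}
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\leq f'(\|x-x_*\|)-f'(\tau\|x-x_*\|).
\end{equation}
Let $0<t_0:=\|x_0-x_*\|<\min\{\kappa,\rho_\mu\}$ and $t_{k+1}:=\mu|n_f(t_k)|$. Then $\{t_k\}$ decreases to $0$ and $t_{k+1}/t_k\to0$. All subproblems in \eqref{eq:GN} have minimizers and, however these are chosen,
\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\leq\mu\,|n_f(\|x_k-x_*\|)|,\qquad\|x_k-x_*\|\leq t_k,\qquad k=0,1,\ldots .
\end{equation}
In particular, $\{x_k\}$ converges superlinearly to $x_*$.
\end{theorem}

In Hilbert spaces $\beta=\|F'(x_*)^\dagger\|$ and $\mu=1$, so the hypotheses and the radius are those of \cite[Theorem~2]{G12}.

Given $\Y$ and $f$, call $F$ {\it admissible} if it satisfies the hypotheses of Theorem~\ref{th:conv} for some reflexive $\X$, with $\kappa=R$. The {\it optimal radius} $r_*(\Y,f)$ is the supremum of those $\delta\in(0,R)$ for which \eqref{eq:GN} is well defined and converges to $x_*$, for all admissible $F$, all $x_0\in B(x_*,\delta)$ and all choices of minimizers. By Theorem~\ref{th:conv},
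\begin{equation}\label{eq:low}
r_*(\Y,f)\geq\rho_{\mu(\Y)}.
\end{equation}
An admissible $F$ has a {\it cycle of radius} $t>0$ if \eqref{eq:GN} has a periodic orbit on the sphere $\|x-x_*\|=t$ along which every subproblem has exactly one minimizer. Such a cycle implies $r_*(\Y,f)\leq t$.

\begin{theorem}\label{th:hilbert}
Assume that $\rho<R$. If $\mu(\Y)>1$, then for every $t<\rho$ close enough to $\rho$ some admissible $F:(-R,R)\to\Y$ has a cycle of radius $t$. Consequently, if $\dim\Y\geq3$, then
$$
r_*(\Y,f)\geq\rho\quad\Longleftrightarrow\quad\Y\mbox{ is a Hilbert space}.
$$
\end{theorem}

\begin{theorem}\label{th:exact}
Assume, in addition to {\bf h1} and {\bf h2}, that
\begin{itemize}
\item[{\bf h4)}] $f'(t)=\int_0^tL(s)\,ds-1$, where $s\mapsto sL(s)$ is positive and nondecreasing on $(0,R)$.
\end{itemize}
\begin{itemize}
\item[i)] If $1<q<\infty$ and $\rho_{C_q}<t<R$, there are an integer $n$ and an admissible $F:\ell_q^n\supseteq B(0,R)\to\ell_q^{3n}$ with a cycle of radius $t$.
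\item[ii)] If $\mu(\Y)=2$ and $\rho_2<t<R$, some admissible $F:(-R,R)\to\Y$ has a cycle of radius $t$.
\end{itemize}
Consequently, $r_*(\Y,f)=\rho_2$ whenever $\mu(\Y)=2$, and
$$
r_*(\Y,f)=\rho_{C_q}\quad\mbox{for every infinite-dimensional $L^q$ space }\Y,\quad1\leq q\leq\infty.
$$
\end{theorem}

\begin{remark}
Hypothesis {\bf h3} of \cite{G12} is not used here. Hypothesis {\bf h4} holds if $f'$ is convex. It is also the weakest case, $p=0$, of the requirement that $t^{1-p}L(t)$ be nondecreasing, which is used in \cite{G12} together with Wang's condition, except that we impose it on all of $(0,R)$.
\end{remark}

\begin{remark}
The restriction on the dimension in Theorem~\ref{th:hilbert} is necessary. There are non-Euclidean planes with symmetric Birkhoff orthogonality, the Radon planes, and by \eqref{eq:low} the radius $\rho$ is valid for them.
\end{remark}

\subsection{Preliminary results}\label{sec:prel}
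We begin with the scalar function and the estimate of one step, where the arguments follow \cite{F11,G12}. We then construct the cycles.

\subsubsection{The majorant function}
For $0<t<R$ and $m\geq1$ define
$$
\omega_f(t):=f'(t)+1,\qquad e_f(t):=tf'(t)-f(t),\qquad\Lambda_m(t):=\omega_f(t)+m\,e_f(t)/t.
$$

\begin{proposition}\label{pr:scalar}
The functions $\omega_f$ and $e_f$ are positive, and the following hold.
\begin{itemize}
\item[i)] $|n_f|=e_f/|f'|$ is increasing on $(0,\nu)$, and $|n_f(t)|/t\to0$ as $t\to0$. Hence $\rho_m>0$.
\item[ii)] If $\rho_m<R$, then $\Lambda_m(\rho_m)=1$.
\item[iii)] Under {\bf h4}, $\Lambda_m(t)=\int_0^t(1+ms/t)L(s)\,ds$, and $\Lambda_m(t)>1$ for $\rho_m<t<R$.
\end{itemize}
\end{proposition}
\begin{proof}
By {\bf h1} and {\bf h2}, $e_f(t)=\int_0^t[f'(t)-f'(s)]\,ds$ is positive, increasing and at most $t\omega_f(t)$. Also, $|f'|$ decreases on $[0,\nu)$ and $\omega_f(t)\to0$ as $t\to0$. This gives i).

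The inequality $\Lambda_m(t)<1$ says that $me_f(t)<-tf'(t)$, which holds if and only if $t<\nu$ and $m|n_f(t)|<t$. So $(0,\rho_m)$ is the largest interval of the form $(0,\delta)$ on which $\Lambda_m<1$, and ii) follows by continuity.

Under {\bf h4}, $e_f(t)=\int_0^tsL(s)\,ds$. Thus $e_f(t)/t$ is the mean of a nondecreasing function and is nondecreasing. Therefore $\Lambda_m$ increases strictly, and iii) follows from ii).
\end{proof}

\subsubsection{Relationship of the majorant function with the Gauss-Newton step}

\begin{lemma}\label{lem:step}
Let $F$ be as in Theorem~\ref{th:conv} and $t:=\|x-x_*\|<\min\{\kappa,\nu\}$. Then $z\mapsto\|F(x)+F'(x)(z-x)\|$ attains its minimum, and each minimizer satisfies $\|z-x_*\|\leq\mu|n_f(t)|$.
\end{lemma}
\begin{proof}
The case $t=0$ is clear, so let $t>0$. The definition of $\beta$ and \eqref{eq:maj} with $\tau=0$ give
\begin{equation}\label{eq:below}
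\beta\|F'(x)d\|\geq(1-\omega_f(t))\|d\|=|f'(t)|\,\|d\|,\qquad d\in\X.
\end{equation}
So $F'(x)$ has closed image, and the function to be minimized is convex, continuous and coercive. It has a minimizer because $\X$ is reflexive. The linearization error $E:=F'(x)(x-x_*)-F(x)$ satisfies
$$
\beta\|E\|\leq\int_0^1\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\,t\,d\tau\leq e_f(t).
$$
Since $F(x)+F'(x)(z-x)=F'(x)(z-x_*)-E$, a minimizer $z$ makes $F'(x)(z-x_*)$ a best approximation to $E$ from the image of $F'(x)$. Now \eqref{eq:below} and \eqref{eq:mu} yield $|f'(t)|\,\|z-x_*\|\leq\mu\beta\|E\|\leq\mu e_f(t)$.
\end{proof}

\subsubsection{Cycles with one unknown}
The following is a vector-valued form of the odd extension used in \cite{F11,G12}.

\begin{lemma}\label{lem:one}
Let $\|h\|=1$, and let $v\neq0$ be the only best approximation to $h$ from $\R v$. If $0<t<R$ and the vector
$$
y_t:=\omega_f(t)\,h+\frac{e_f(t)}{t}\,v
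$$
has norm at least $1$, then some admissible $F:(-R,R)\to\Y$ has a cycle of radius $t$.
\end{lemma}
\begin{proof}
Let $x_*=0$ and $F(x):=xy_t-\sign(x)\big(f(|x|)+|x|\big)h$. Then $F'(x)=y_t-\omega_f(|x|)h$ is continuous and $\beta=1/\|y_t\|\leq1$, so \eqref{eq:maj} holds. We have $F'(t)=e_f(t)v/t$ and $F(t)-tF'(t)=e_f(t)h$. Hence
$$
F(t)+F'(t)(z-t)=e_f(t)\big(h+(z/t)v\big),
$$
whose norm is minimal only at $z=-t$. As $F$ is odd, the only step from $-t$ leads back to $t$.
\end{proof}

\subsubsection{Cycles in $\ell_q^n$}
For Lemma~\ref{lem:step} to be nearly sharp along a whole orbit, each linearization error must be nearly extremal in \eqref{eq:mu}, and \eqref{eq:below} must be nearly an equality in the direction of the {\it next} iterate. We therefore need to prescribe the derivative on several rays at once, with almost no loss in \eqref{eq:maj}. The idea is to construct the linearization error first, using a standard logarithmic cutoff, and to recover the map from it by integration.

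\begin{lemma}\label{lem:glue}
Assume {\bf h4}. Let $\X$ and $\Y$ be finite-dimensional, the norm of $\X$ being $C^1$ away from $0$. Let $u_0,\ldots,u_{n-1}\in\X$ be distinct unit vectors, and let $V,U_0,\ldots,U_{n-1}:\X\to\Y$ be linear maps of norm at most $1$ with $U_ku_k=Vu_k$. Let $w:[0,\infty)\to[0,\infty)$ be $C^1$, nondecreasing, zero near $0$ and constant near infinity, and suppose that, for some $\theta<1$,
$$
w(s)\leq\theta sL(s),\qquad0<s<R.
$$
Put $W(t):=\int_0^tw(s)\,ds$ and $\lambda(t):=\int_0^tw(s)s^{-1}ds$. Then there is a $C^1$ map $G:\X\to\Y$, vanishing near $0$, such that
\begin{equation}\label{eq:G1}
\|G'(x)-G'(\tau x)\|\leq f'(\|x\|)-f'(\tau\|x\|),\qquad\|x\|<R,\quad0\leq\tau\leq1,
\end{equation}
and, for all $t>0$ and all $k$,
\begin{equation}\label{eq:G2}
G'(tu_k)=\lambda(t)U_k,\qquad G'(tu_k)(tu_k)-G(tu_k)=W(t)Vu_k.
\end{equation}
\end{lemma}
\begin{proof}
For $x\neq0$ write $s=\|x\|$, $\hat x=x/s$ and $d_k=\|\hat x-u_k\|$. Let $\pi$ be the derivative of the norm at $x$, a functional of norm $1$. The derivative of $x\mapsto\hat x$ is $z\mapsto(z-\pi(z)\hat x)/s$, and its norm is at most $2/s$. Define
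$$
H_*(x):=W(s)V\hat x,\qquad H_k(x):=W(s)Vu_k+w(s)U_k(x-su_k).
$$
Differentiating and using $U_ku_k=Vu_k$, we find
\begin{align*}
H_*'(x)z&=\frac{W(s)}{s}Vz+\Big(w(s)-\frac{W(s)}{s}\Big)\pi(z)V\hat x,\\
H_k'(x)z&=w(s)U_kz+sw'(s)\pi(z)U_k(\hat x-u_k).
\end{align*}
Since $0\leq W(s)\leq sw(s)$, it follows that
\begin{equation}\label{eq:H}
\|H_*'(x)\|\leq w(s),\quad\|H_k'(x)\|\leq w(s)+sw'(s)d_k,\quad\|H_k(x)-H_*(x)\|\leq2sw(s)d_k.
\end{equation}

Let $\varepsilon>0$ be less than half the least distance between the $u_k$. Because $1/d$ is not integrable at $0$, there is a $C^1$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon,\infty)$ and satisfies $d\,|\chi'(d)|\leq\varepsilon$. Set $H(0):=0$ and
$$
H(x):=H_*(x)+\sum_k\chi(d_k)\big(H_k(x)-H_*(x)\big),\qquad x\neq0.
$$
This map is $C^1$ and vanishes near $0$. At each $x\neq0$, at most one index has $d_k\leq\varepsilon$. If there is none, $H'(x)=H_*'(x)$. Otherwise $H'(x)$ is a convex combination of $H_*'(x)$ and $H_k'(x)$, plus a term of norm at most $|\chi'(d_k)|(2/s)\,2sw(s)d_k$. In both cases \eqref{eq:H} gives
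$$
\|H'(x)\|\leq(1+4\varepsilon)w(s)+\varepsilon sw'(s).
$$
The function $sw'(s)$ is bounded and vanishes near $0$. By {\bf h4}, it is therefore at most a constant multiple of $sL(s)$ on $(0,R)$. As $\theta<1$, we can fix $\varepsilon$ so small that
\begin{equation}\label{eq:H2}
\|H'(x)\|\leq\|x\|L(\|x\|),\qquad0<\|x\|<R.
\end{equation}

Now let $G(x):=\int_0^1\sigma^{-2}H(\sigma x)\,d\sigma$. Since $H$ vanishes near $0$, so does $G$, and $G$ is $C^1$ with $G'(x)=\int_0^1\sigma^{-1}H'(\sigma x)\,d\sigma$. A change of variable gives
$$
G'(x)-G'(\tau x)=\int_\tau^1\sigma^{-1}H'(\sigma x)\,d\sigma,
$$
and \eqref{eq:G1} follows from \eqref{eq:H2}. Moreover,
$$
G'(x)x-G(x)=\int_0^1\frac{d}{d\sigma}\big[\sigma^{-1}H(\sigma x)\big]\,d\sigma=H(x).
$$
Finally, $H=H_k$ near each point $su_k$ with $s>0$. So $H(su_k)=W(s)Vu_k$ and $H'(su_k)=w(s)U_k$, which proves \eqref{eq:G2}.
\end{proof}

Next we put the extremal variable of Lemma~\ref{lem:fm} in a form that can be repeated periodically.

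\begin{lemma}\label{lem:two}
Let $1<q<\infty$ and $1<m_0<C_q$. There are $m>m_0$, real numbers $a_1,a_2$ with $|a_1|>1>|a_2|$, positive numbers $\alpha_1,\alpha_2$ with sum $1$, and positive integers $n_1,n_2$, such that $a_1^{n_1}a_2^{n_2}=1$ and
\begin{equation}\label{eq:two}
\alpha_1|a_1|^q+\alpha_2|a_2|^q=1,\qquad\alpha_1J(a_1+m)+\alpha_2J(a_2+m)=0.
\end{equation}
\end{lemma}
\begin{proof}
Take $\xi$ on two atoms with $\|\xi\|_q=1$ and $\|\xi-\E\xi\|_q=C_q$. The variable $\zeta:=(\xi-\E\xi)/C_q$ has norm $1$ and mean $0$, so it vanishes at neither atom. Let $\alpha_1,\alpha_2$ be the masses of the atoms for the probability density $|\zeta|^q$, and let $a_1,a_2$ be the values of $-\xi/\zeta$. The first equation in \eqref{eq:two} is $\E|\xi|^q=1$. The second holds with $m=C_q$, because $-\xi/\zeta+C_q=-(\E\xi)/\zeta$ and $\E[|\zeta|^q/J(\zeta)]=\E\zeta=0$.

By the second equation, one of the values, say $a_1$, is at most $-C_q<-1$. By the first, $|a_2|<1$. Keep $a_1$ fixed and let $a_2$ vary in $(-1,1)$. Then \eqref{eq:two} is solved by
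$$
\alpha_1=1-\alpha_2=\frac{1-|a_2|^q}{|a_1|^q-|a_2|^q},\qquad m=-\frac{\alpha_1^{1/(q-1)}a_1+\alpha_2^{1/(q-1)}a_2}{\alpha_1^{1/(q-1)}+\alpha_2^{1/(q-1)}},
$$
and these are continuous in $a_2$. The numbers $\pm|a_1|^{-n_1/n_2}$, with $n_1,n_2$ positive and even, are dense in $(-1,1)$. It remains to replace $a_2$ by a sufficiently close number of this form.
\end{proof}

\begin{proposition}\label{pr:cycle}
Assume {\bf h4}, and let $1<q<\infty$, $q\neq2$ and $\rho_{C_q}<t<R$. For some $n$, there is an admissible $F:\ell_q^n\to\ell_q^{3n}$ with a cycle of radius $t$.
\end{proposition}
\begin{proof}
{\it The scalar data.} By Proposition~\ref{pr:scalar}, $\Lambda_{m_0}(t)>1$ for some $m_0\in(1,C_q)$. Take $m$, $a_i$, $\alpha_i$ and $n_i$ from Lemma~\ref{lem:two}; then $\Lambda_m(t)>1$. For $0<\delta<t$, consider the nondecreasing function equal to $0$ for $s\leq\delta$, to $sL(s)$ for $\delta<s\leq t$, and to $tL(t)$ for $s>t$. Let $w_\delta$ be its convolution with a smooth probability density supported in $[0,\delta]$. Then $w_\delta(s)\leq sL(s)$ on $(0,R)$, and $w_\delta(s)\to sL(s)$ almost everywhere on $(0,t)$ as $\delta\to0$. By dominated convergence,
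$$
I_\delta:=\int_0^t\Big(\frac1s+\frac mt\Big)w_\delta(s)\,ds\longrightarrow\Lambda_m(t).
$$
Fix $\delta$ with $I_\delta>1$. The function $w:=w_\delta/I_\delta$ meets the requirements of Lemma~\ref{lem:glue} with $\theta=1/I_\delta$. The positive numbers $\lambda:=\lambda(t)$ and $W:=W(t)$ satisfy
\begin{equation}\label{eq:bal}
t(1-\lambda)=mW,
\end{equation}
and in particular $\lambda<1$.

\smallskip
{\it The orbit.} Let $n:=n_1+n_2$ and $\X:=\ell_q^n$, with coordinates indexed modulo $n$. Let $S$ be the cyclic shift, $(Sx)(l)=x(l-1)$, and let $N_1:=\{1,\ldots,n_1\}$ and $N_2:=\{n_1+1,\ldots,n\}$. Since $a_1^{n_1}a_2^{n_2}=1$, there is a unit vector $u$ with $u(l)=a_iu(l-1)$ for $l\in N_i$. Writing $v:=Su$, we have
\begin{equation}\label{eq:uv}
u=a_iv\quad\mbox{on }N_i,\qquad i=1,2.
\end{equation}
The modulus $|u(l)|$ is maximal only at $l=n_1$, so the unit vectors $u_k:=S^ku$, $0\leq k<n$, are distinct. The two numbers $\sum_{l\in N_i}|v(l)|^q$ have sum $1$, and by \eqref{eq:uv} they satisfy the first equation in \eqref{eq:two} in place of the $\alpha_i$. As $|a_1|\neq|a_2|$, they are equal to $\alpha_1$ and $\alpha_2$. Define the functionals
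$$
\psi_i(x):=\frac1{\alpha_i}\sum_{l\in N_i}J(v(l))\,x(l),\qquad\psi:=\alpha_1\psi_1+\alpha_2\psi_2.
$$
From \eqref{eq:uv} and H\"older's inequality on each $N_i$ we obtain
\begin{equation}\label{eq:psi}
\psi_i(v)=\psi(v)=1,\qquad\psi_i(u)=a_i,\qquad\alpha_1|\psi_1(x)|^q+\alpha_2|\psi_2(x)|^q\leq\|x\|^q.
\end{equation}

\smallskip
{\it The map.} Let $\Y:=\X^3$ with the norm given by
$$
\|(y_0,y_1,y_2)\|^q:=\lambda\|y_0\|^q+(1-\lambda)\big(\alpha_1\|y_1\|^q+\alpha_2\|y_2\|^q\big).
$$
Rescaling the coordinates identifies $\Y$ isometrically with $\ell_q^{3n}$. Define $A,V,U:\X\to\Y$ by
$$
Ax:=(x,x,x),\qquad Vx:=(x,a_1Sx,a_2Sx),\qquad Ux:=(x,\psi_1(x)v,\psi_2(x)v).
$$
By \eqref{eq:two} and \eqref{eq:psi}, the maps $A$ and $V$ are isometries, and
\begin{equation}\label{eq:U}
\|U\|\leq1,\qquad Uu=Vu,\qquad Uv=Av.
\end{equation}
The isometry $T:=S\oplus S\oplus S$ of $\Y$ satisfies $TA=AS$ and $TV=VS$. Hence the maps $U_k:=T^kUS^{-k}$ have norm at most $1$ and satisfy $U_ku_k=Vu_k$. Take $G$ from Lemma~\ref{lem:glue} and let
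$$
F:=A-G,\qquad x_*:=0.
$$
Then $F(0)=0$, $F'(0)=A$ and $\beta=1$, so $F$ is admissible by \eqref{eq:G1}.

\smallskip
{\it The Gauss-Newton step.} Put $D:=A-\lambda U$. By \eqref{eq:G2},
$$
F(tu_k)+F'(tu_k)(z-tu_k)=WVu_k+(A-\lambda U_k)z=T^k\big(WVu+DS^{-k}z\big).
$$
It is thus enough to prove that $z=tv$ is the only minimizer of $\|WVu+Dz\|^q$, for then the only step from $tu_k$ leads to $tS^kv=tu_{k+1}$, with indices modulo $n$. This function of $z$ is strictly convex, because $\|Dz\|\geq(1-\lambda)\|z\|$. So we only have to check that $tv$ is a critical point. By \eqref{eq:U} and \eqref{eq:bal},
$$
WVu+D(tv)=WVu+t(1-\lambda)Av=W\bar y,\qquad\bar y:=\big(u+mv,\ (a_1+m)v,\ (a_2+m)v\big).
$$
Let $\Phi$ be the derivative of $\|\cdot\|^q/q$ at $\bar y$, and let $c:=\alpha_1J(a_1+m)=-\alpha_2J(a_2+m)$. Using \eqref{eq:uv}, we compute
\begin{align*}
\Phi(y_0,y_1,y_2)&=\sum_{i=1}^2\alpha_iJ(a_i+m)\big[\lambda\psi_i(y_0)+(1-\lambda)\psi(y_i)\big]\\
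&=c\,\big[\lambda(\psi_1-\psi_2)(y_0)+(1-\lambda)\psi(y_1-y_2)\big].
\end{align*}
Therefore $\Phi\circ A=c\lambda(\psi_1-\psi_2)$ and, since $\psi(v)=1$, $\Phi\circ U=c(\psi_1-\psi_2)$. It follows that $\Phi\circ D=0$, so $tv$ is a critical point.
\end{proof}

\subsection{The Gauss-Newton sequence and the optimal radius}\label{sec:proof}
We can now prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{th:conv}]
The continuous function $\mu|n_f|$ satisfies $0<\mu|n_f(t)|<t$ on $(0,\rho_\mu)$. So $\{t_k\}$ decreases to a fixed point of this function in $[0,\rho_\mu)$, which must be $0$. Suppose that $\|x_k-x_*\|\leq t_k$. By Lemma~\ref{lem:step}, the next subproblem has a minimizer, and every minimizer satisfies the first inequality in \eqref{eq:rate}. As $|n_f|$ is increasing, $\|x_{k+1}-x_*\|\leq t_{k+1}$, and \eqref{eq:rate} follows by induction. Both statements on the rate follow from $|n_f(t)|/t\to0$.
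\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hilbert}]
Let $\mu(\Y)>1$, and let $h_0,v_0$ be given by Lemma~\ref{lem:unique} with $m=1$. The vector $g:=h_0-v_0$ is nonzero and satisfies $\|g+sv_0\|>\|g\|$ for $s\neq0$; in particular, $g$ and $v_0$ are linearly independent. The function $N(\sigma):=\|v_0+\sigma g\|$ is continuous, positive and coercive on $[0,\infty)$, and $N(1)<N(0)$. Its least minimizer $\sigma_0$ is therefore positive. Put
$$
h:=\frac{v_0+\sigma_0g}{N(\sigma_0)},\qquad v:=\frac{v_0}{N(\sigma_0)}.
$$
Then $\|h\|=1$. Since $h-v$ is a nonzero multiple of $g$, the vector $v$ is the only best approximation to $h$ from $\R v$. By Proposition~\ref{pr:scalar}, $\omega_f(\rho)+e_f(\rho)/\rho=1$, and hence $0<\omega_f(\rho)<1$. So the vector of Lemma~\ref{lem:one} satisfies
$$
\|y_\rho\|=\frac{N(\omega_f(\rho)\sigma_0)}{N(\sigma_0)}>1.
$$
By continuity $\|y_t\|>1$ for all $t$ near $\rho$, and Lemma~\ref{lem:one} supplies the cycles.

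Thus $r_*(\Y,f)<\rho$ if $\mu(\Y)>1$, whereas $r_*(\Y,f)\geq\rho$ if $\mu(\Y)=1$, by \eqref{eq:low}. Lemma~\ref{lem:james} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
For $q\neq2$, item i) is Proposition~\ref{pr:cycle}. For $q=2$, apply Lemma~\ref{lem:one} with $v=h$, for which $\|y_t\|=\Lambda_1(t)>1$.

For ii), let $1\leq m<2$ and take $h,v$ from Lemma~\ref{lem:unique}. Since $\|h-v\|\leq\|h\|=1$,
$$
\|y_t\|=\Big\|\Big(\omega_f(t)+\frac{e_f(t)}t\Big)v+\omega_f(t)(h-v)\Big\|\geq(m-1)\,\omega_f(t)+m\,\frac{e_f(t)}t.
$$
As $m\to2$, the right-hand side tends to $\Lambda_2(t)$, which exceeds $1$ by Proposition~\ref{pr:scalar}. So Lemma~\ref{lem:one} applies when $m$ is close to $2$.

An infinite-dimensional $L^q$ space contains every $\ell_q^{3n}$ isometrically. Composing $F$ with a linear isometric embedding changes neither $\beta$, nor \eqref{eq:maj}, nor the iteration \eqref{eq:GN}. The formulas for $r_*$ now follow from i), ii), Lemma~\ref{lem:muq} and \eqref{eq:low}.
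\end{proof}

\section{Special cases}\label{sec:special}
We now make the radius explicit for two classical conditions.

\subsection{Optimal radius under a H\"older-like condition}

\begin{theorem}\label{th:holder}
Let $K>0$, $0<p\leq1$ and $R=\infty$. In the setting of Theorem~\ref{th:conv}, replace \eqref{eq:maj} by
$$
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\leq K(1-\tau^p)\|x-x_*\|^p.
$$
Then \eqref{eq:GN} converges to $x_*$ whenever $\|x_0-x_*\|<\min\{\kappa,\rho_\mu\}$, where
$$
\rho_\mu=\left[\frac{p+1}{(p+1+\mu p)K}\right]^{1/p},
$$
and
$$
\|x_{k+1}-x_*\|\leq\frac{\mu Kp\,\|x_k-x_*\|^{p+1}}{(p+1)(1-K\|x_k-x_*\|^p)},\qquad k=0,1,\ldots .
$$
If $\Y$ is an infinite-dimensional $L^q$ space, so that $\mu=C_q$, or if $\mu(\Y)=2$, then $\rho_\mu$ is the optimal radius.
\end{theorem}
\begin{proof}
The condition is \eqref{eq:maj} for $f(t)=Kt^{p+1}/(p+1)-t$. This function satisfies {\bf h1}, {\bf h2} and {\bf h4}, with $sL(s)=Kps^p$. Moreover, $e_f(t)=Kpt^{p+1}/(p+1)$ and $\Lambda_\mu(t)=Kt^p(p+1+\mu p)/(p+1)$. Apply Theorems~\ref{th:conv} and~\ref{th:exact}.
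\end{proof}

For $p=1$, the radial Lipschitz condition, the optimal radius in an infinite-dimensional $L^q$ space is $2/((2+C_q)K)$. The values $C_3=\frac13(17+7\sqrt7)^{1/3}$ and $C_4=(1+\frac23\sqrt3)^{1/4}$, see \cite{Fr90,SS20}, give:
\begin{center}
\begin{tabular}{c|cccc}
$q$ & $2$ & $3/2$ or $3$ & $4/3$ or $4$ & $1$ or $\infty$\\\hline
$Kr_*$ & $2/3$ & $\approx0.646$ & $\approx0.623$ & $1/2$
\end{tabular}
\end{center}

\subsection{Results under a Lipschitz condition}
Consider now the stronger, two-point condition
\begin{equation}\label{eq:lip}
\beta\|F'(x)-F'(x')\|\leq K\|x-x'\|,\qquad x,x'\in\Omega.
\end{equation}
For $f(t)=Kt^2/2-t$, the maps of Lemma~\ref{lem:one} satisfy \eqref{eq:lip}. So Theorem~\ref{th:hilbert}, and the optimality of $1/(2K)$ when $\mu(\Y)=2$, also hold in this smaller class.

\begin{example}
Let $F:\R\to\ell_\infty^2$ be given by
$$
F(x):=\big(x-x|x|/2,\ \ 5x/7-x|x|/2\big).
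$$
Here $x_*=0$ and \eqref{eq:lip} holds with $\beta=K=1$, so $\rho=2/3$. At $x_0=4/7$ we have $F(x_0)=(20,12)/49$ and $F'(x_0)=(3,1)/7$. The linearized residual is least for the step $-8/7$, where it equals $(-4,4)/49$. Hence the iterates alternate between $4/7$ and $-4/7$, although $4/7<\rho$.
\end{example}

For a single step, the factor $\mu(\Y)$ cannot be lowered in any non-Hilbert space of dimension at least three, even for quadratic maps of two unknowns.

\begin{proposition}\label{pr:onestep}
Let $\dim\Y\geq3$, $1\leq m<\mu(\Y)$ and $0<t<1/K$. There are a quadratic map $F:\ell_1^2\to\Y$, with $F(0)=0$, $F'(0)$ injective and satisfying \eqref{eq:lip}, and a point $x_0$ of norm $t$, such that some minimizer $x_1$ in \eqref{eq:GN} has
$$
\|x_1\|>\frac{mKt^2}{2(1-Kt)}.
$$
\end{proposition}
\begin{proof}
Take $h,v$ from Lemma~\ref{lem:unique} and put $e:=v/\|v\|$. By the Hahn-Banach theorem, there are functionals $\phi,\psi$ of norm $1$ with $\phi(e)=0$, $\phi(h)=\|h-v\|$ and $\psi(e)=1$. Choose $K'\in(0,K)$ with $\|v\|K'/(1-K't)>mK/(1-Kt)$. Since $\dim\Y\geq3$, we can choose $g\in\ker\phi\cap\ker\psi$ so large that $y:=K't(h-\psi(h)e)+g$ satisfies $K'(1+2/\|y\|)\leq K$. Define
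$$
F(a,b):=ay+be-K'\big(a^2h/2+ab\,e\big),\qquad x_0:=(t,0).
$$
The derivative of $F$ is $K'$-Lipschitz on $\ell_1^2$. From $\psi(y)=0$ we get $|b|\leq\|ay+be\|$, and then $|a|\,\|y\|\leq2\|ay+be\|$. So $\beta\leq1+2/\|y\|$, and \eqref{eq:lip} holds. The linearized residual at $x_0$, evaluated at $z=(a,b)$, is
$$
\tfrac12K't^2h+a(y-K'th)+b(1-K't)e.
$$
Its last two terms lie in $\ker\phi$, so its norm is at least $\frac12K't^2\|h-v\|$. This value is attained at $a=0$, $b=-K't^2\|v\|/(2(1-K't))$, which is the required $x_1$.
\end{proof}

\section{Final remarks}\label{sec:final}
Our lower bounds concern the undamped iteration \eqref{eq:GN} in real spaces. For $1<q<\infty$, $q\neq2$, the maps of Proposition~\ref{pr:cycle} use the $q$-norm on the unknowns, and their dimension depends on $t$. If the dimensions are fixed, with at least three equations and fewer unknowns than equations, or if the unknowns carry the Euclidean norm, the radius $\rho_{C_q}$ remains valid, but we have not determined the optimal one. Also, these maps are only shown to satisfy the radial condition \eqref{eq:maj}. Under the two-point condition \eqref{eq:lip}, Proposition~\ref{pr:onestep} shows that a step can increase the error at any distance between $2/((2+C_q)K)$ and $1/K$. Whether cycles occur arbitrarily close to $2/((2+C_q)K)$ in that smaller class is left open.

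\end{document}
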